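# The Cost of Adding and Multiplying Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal approximation theorem for mixture of experts (MoE) models rests on the fact that the mean functions with constant experts form an algebra. Combining $L$ models with $g$ components each produces $g^L$ components. We determine how many are needed for uniform accuracy $\epsilon$ in a fixed dimension $p$. All but $O((Lg\log g\,\log(1/\epsilon))^p)$ of them can be deleted, provided that the remaining gate intercepts are adjusted. This holds on the whole of $\mathbb{R}^p$, with no bound on the gate parameters. Conversely, once $L$ exceeds a multiple of $\log\log(1/\epsilon)$, order $(Lg\log(1/\epsilon))^p$ components can be necessary, even with unrestricted gates and affine experts. For fixed $g$, the worst-case cost in this range is therefore exactly of order $(L\log(1/\epsilon))^p$.

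## 1 Introduction

Mixture of experts (MoE) models, which originate in [9, 10], describe a nonlinear regression by averaging simple experts with input-dependent weights. For $x\in\mathbb{R}^p$, a $K$-component MoE has the mean function

$$\mu(x)=\sum_{i=1}^K\pi_i(x)\,(\gamma_i+x^T\delta_i),\qquad \pi_i(x)=\frac{e^{u_i(x)}}{\sum_{j=1}^Ke^{u_j(x)}},\tag{1}$$

with scores $u_i(x)=\alpha_i+x^T\beta_i$. We call $(\pi_1,\dots,\pi_K)$ a gate. Let $\mathbb{M}_K$ be the class of functions (1), and let $\mathbb{H}_K$ be the subclass in which every $\delta_i=0$. Both classes increase with $K$, since a component can be split in two.

In [14], Nguyen, Lloyd-Jones, and McLachlan deduced universal approximation from the closure of $\bigcup_K\mathbb{H}_K$ under addition and multiplication. In their construction, each operation multiplies the numbers of components. We ask how much of this growth is needed for approximation.

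Write $[g]=\{1,\dots,g\}$, where $g\ge2$. Given $L$ gates $(\pi_{l1},\dots,\pi_{lg})$ with scores $u_{li}$, the products $\pi_y=\prod_l\pi_{ly_l}$, for $y\in[g]^L$, form a single gate with scores $u_y=\sum_lu_{ly_l}$. Define $\mathbb{P}(L,g)$ as the class of all functions

$$F(x)=\sum_{y\in[g]^L}\gamma_y\,\pi_y(x),\qquad|\gamma_y|\le1,\tag{2}$$

over all choices of the gates. For constant experts in $[-1,1]$, this class contains the product and the average of any $L$ members of $\mathbb{H}_g$. It also contains every hierarchical MoE with $L$ gating nodes of $g$ branches each.

Fix a domain $\mathbb{X}\subset\mathbb{R}^p$ with nonempty interior. Let $N(F,\epsilon)$ be the least $K$ for which some $\mu\in\mathbb{M}_K$ satisfies $\sup_{\mathbb{X}}|F-\mu|\le\epsilon$. Throughout, $c_p$ and $C_p$ denote positive constants that depend only on $p$ and may change from line to line.

The closest earlier work is [17], which is phrased in terms of attention heads. It was shown there that a sum of $L$ two-component models, one on each coordinate of $\mathbb{R}^L$, needs exponentially many components, either for exact representation on an open set or for accurate approximation on the whole space. In that example the dimension grows with $L$. Upper bounds can be obtained from the approximation rates of [19], or from the compression results of [3, 8, 11], but these require control of the smoothness or of the scores, and they deteriorate as the gates become steep.

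For infinitely steep gates, it was shown in [13] that the largest possible number of regions is

$$R(L,g)=\sum_{j=0}^p\binom Lj(g-1)^j.\tag{3}$$

For $g=2$, the same number was shown in [2] to bound $\sum_y\sup_x\pi_y(x)$. Neither result gives the cost of approximating the transitions between regions, which may overlap and occur at arbitrarily many scales.

We prove that, for $0<\epsilon<1$ and $L\ge6p\log\log(16/\epsilon)$,

$$c_p\Big(Lg\log\frac2\epsilon\Big)^p\le\max_{F\in\mathbb{P}(L,g)}N(F,\epsilon)\le C_p\Big(Lg\log g\,\log\frac2\epsilon\Big)^p.\tag{4}$$

The upper bound holds for every $L$, and it is attained by pruning (2). The lower bound holds against every model of form (1).

Section 2 states three theorems that we use. Section 3 proves (4) and then specializes to sums and products. Section 4 discusses the scope of the result.

## 2 Helly, Carathéodory, and Borwein–Erdélyi Theorems

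The first two theorems are classical; see [12]. The third is from [1].

**Theorem 1.** *If finitely many convex subsets of $\mathbb{R}^p$ have empty intersection, then so do some $p+1$ or fewer of them.*

**Theorem 2.** *The sum of finitely many vectors in a real vector space of dimension $n$ is a nonnegative linear combination of at most $n$ of them.*

**Theorem 3.** *If $f(t)=a_0+\sum_{j=1}^na_je^{\lambda_jt}$ with real $a_j$ and $\lambda_j$, then $|f'(0)|\le(2n-1)r^{-1}\sup_{[-r,r]}|f|$ for every $r>0$.*

Note that $te^{\lambda t}$ is a $C^1$ limit of two-term exponential sums on $[-r,r]$. Hence Theorem 3 also applies to $f(t)=\sum_{j=1}^K(a_j+b_jt)e^{\lambda_jt}$, with $n=2K$.

## 3 Main Result

### 3.1 Upper bound

Fix the $L$ gates and a real number $k\ge2p+2$, which will be of order $\log(1/\epsilon)$. Put

$$v_{li}(x)=\pi_{li}(x)^{1/k},\qquad d_l(x,x')=\|v_l(x)-v_l(x')\|_k,\qquad d=\sum_{l=1}^Ld_l,$$

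where $v_l=(v_{l1},\dots,v_{lg})$ and $\|\cdot\|_k$ is the $\ell_k$ norm. Then $d$ is a pseudometric, and $\|v_l(x)\|_k=1$.

We use four lemmas. The first three divide the inputs into sets that are small with respect to $d$. The number of sets depends neither on $k$ nor on the gate parameters. The fourth shows that, on each set, all $g^L$ functions $\pi_y$ are close to a single space of dimension $O(k^p)$.

Define a random partition of $\mathbb{R}^p$ as follows. Independently choose $l$ uniformly from $[L]$, and $m$ from the powers of two in $[2,2g]$ with probability proportional to $1/m$. Each such $m$ has probability at least $1/m$, and $\mathrm{E}m\le2\log_2(2g)$. Next, choose independent uniform indices $i_1,\dots,i_m\in[g]$ and independent standard Gumbel variables $\xi_1,\dots,\xi_m$. For $a\in[m]$, the $a$th cell is the closed convex set on which $u_{li_a}(x)/k+\xi_a$ is largest.

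A fixed $x$ almost surely lies in a unique cell $C(x)$. By the Gumbel-max identity, given $l$, $m$, and the indices, this is the $a$th cell with probability proportional to $v_{li_a}(x)$. The use of samples of several sizes is in the spirit of [4].

**Lemma 4.** *For all $x,x'\in\mathbb{R}^p$, we have $\mathrm{P}(x'\notin C(x))\ge d(x,x')/(256Lg)$.*

*Proof.* Condition on $l$. Write $v=v_l(x)$, $v'=v_l(x')$, $S=\sum_iv_i$, and $S'=\sum_iv_i'$, so that $S,S'\in[1,g]$. The event is almost surely symmetric in $x$ and $x'$, so we may assume that $S\ge S'$. Consider the value of $m$ with $g/S<m\le2g/S$.

Given the indices, let $V=\sum_av_{i_a}$ and $q_a=v_{i_a}/V$, and define $V'$ and $q_a'$ likewise. The two points lie in different cells with probability at least

$$\frac12\sum_a|q_a-q_a'|\ge\frac14\sum_{a\ne b}|q_aq_b'-q_a'q_b|=\frac14\sum_{a\ne b}\frac{|v_{i_a}v'_{i_b}-v'_{i_a}v_{i_b}|}{VV'}.$$

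Given $i_a$ and $i_b$, both $V$ and $V'$ have mean at most $2+mS/g\le4$. The function $1/(VV')$ is jointly convex, so its conditional mean is at least $1/16$.

Average over the indices and multiply by the probability of this $m$. With $c=S'/S$, the probability given $l$ is at least

$$\frac{m-1}{64g^2}\sum_{i,j}|v_iv_j'-v_i'v_j|\ge\frac1{128gS}\sum_i|v_iS'-v_i'S|=\frac{\|cv-v'\|_1}{128g}.$$

Since $\|v\|_k=\|v'\|_k=1$, we have $|1-c|\le\|cv-v'\|_k$. Hence $\|v-v'\|_k\le2\|cv-v'\|_1$. Averaging over $l$ completes the proof. □

The next lemma is a packing bound of the kind proved in [7]. Its leave-one-out step is the sampling argument of [5].

**Lemma 5.** *Let $0<\theta\le1$. A set whose points are at pairwise $d$-distance greater than $\theta$ has at most $C_p(Lg\log g/\theta)^p$ points.*

*Proof.* Take $n+1$ independent random partitions, where $n=\lceil1024pLg/\theta\rceil$. Fix $x$, with cells $C^1(x),\dots,C^{n+1}(x)$. For $I\subset[n+1]$, let $z_I$ be the unique point of least Euclidean norm in $\bigcap_{j\in I}C^j(x)$, with $z_\emptyset=0$.

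Every $I$ has a subset $B$ with $|B|\le p$ and $z_B=z_I$. To see this, apply Theorem 1 to these cells and the open ball of radius $|z_I|$ about the origin. A subfamily with empty intersection must include the ball, since all the cells contain $x$.

It follows that at most $p$ indices $j$ satisfy $z_{[n+1]\setminus\{j\}}\notin C^j(x)$. Put $z(x)=z_{[n]}$. Exchangeability gives $\mathrm{P}(z(x)\notin C^{n+1}(x))\le p/(n+1)$. Since $z(x)$ is independent of the last partition, Lemma 4 gives $\mathrm{E}\,d(x,z(x))\le\theta/4$. Thus $d(x,z(x))\le\theta/2$ with probability at least $1/2$.

Let $\mathcal Z$ be the set of least-norm points of nonempty intersections of at most $p$ cells, taken from distinct partitions among the first $n$. Then $z(x)\in\mathcal Z$, and

$$\mathrm{E}|\mathcal Z|\le\sum_{j=0}^p\binom nj(\mathrm{E}m)^j\le\big(1+2n\log_2(2g)\big)^p.$$

In a finite set $\Xi$ with the stated separation, the points with $d(x,z(x))\le\theta/2$ have distinct images $z(x)$. Taking expectations gives $|\Xi|/2\le\mathrm{E}|\mathcal Z|$. □

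From now on, set $\theta=1/(100p)$. A bound on the diameter of a set does not suffice for our purposes, since different gates may take their extreme values at different points. The following chaining argument deals with this.

**Lemma 6.** *Every finite $A\subset\mathbb{R}^p$ can be partitioned into at most $C_p(Lg\log g)^p$ sets $\Delta$, for each of which there is an $x_0\in A$ with*

$$\max_{x\in\Delta}d(x,x_0)\le2\theta,\qquad\Big(\sum_{l,i}\max_{x\in\Delta}|v_{li}(x)-v_{li}(x_0)|^k\Big)^{1/k}\le5\theta.\tag{5}$$

*Proof.* Let $\Xi_j$ be a maximal subset of $A$ with pairwise distances greater than $\theta2^{-j}$. By Lemma 5, $|\Xi_j|\le N_02^{jp}$, where $N_0=C_p(Lg\log g)^p$. For $j\ge1$, give each point of $\Xi_j$ a parent in $\Xi_{j-1}$ within distance $\theta2^{1-j}$. For a sufficiently large $J$, assign each $x\in A$ to a point of $\Xi_J$ at distance zero. Then $x$ has an ancestor at each level $0,\dots,J$.

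Order the levels successively, so that children appear in the order of their parents. Cut level $j$ into consecutive runs of $2^{j(p+1)}$ points, the last run possibly shorter. Place two points of $A$ in the same set if their ancestors share a run at every level. As we traverse $\Xi_J$ in order, the run at level $j$ changes at most $N_02^{-j}$ times. There are therefore at most $1+2N_0$ sets.

The points of a set $\Delta$ share their ancestor $x_0$ at level zero, which gives the first inequality. For the second, write $v_{li}(x)-v_{li}(x_0)$ as a sum of increments along the ancestors of $x$. At level $j$, at most $2^{j(p+1)}$ increment arrays occur. Each has $\ell_k$ norm, over all $(l,i)$, at most $\theta2^{1-j}$. The left side is thus at most

$$\sum_{j\ge1}2^{j(p+1)/k}\,\theta2^{1-j}\le2\theta\sum_{j\ge1}2^{-j/2}\le5\theta.\qquad\square$$

**Lemma 7.** *Let $\Delta$ be a finite set satisfying (5). There are functions $\tilde\pi_y$ on $\Delta$, spanning a space of dimension at most $(16k)^p$, and numbers $\rho_y\ge0$, such that*

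$$|\pi_y-\tilde\pi_y|\le e^{-k}\pi_y+\rho_y\ \text{ on }\Delta,\qquad\sum_y\rho_y\le e^{-k}.$$

*Proof.* Among the vectors $x-x_0$ with $x\in\Delta$, choose a basis $x_1-x_0,\dots,x_r-x_0$ of their span with largest absolute determinant. Then $r\le p$, and Cramer's rule gives $x-x_0=\sum_ac_a(x)(x_a-x_0)$ with $|c_a(x)|\le1$ on $\Delta$. Put

$$b_{lia}=\log\frac{\pi_{li}(x_a)}{\pi_{li}(x_0)},\qquad t_{li}(x)=\sum_ac_a(x)b_{lia},\qquad o_{li}=\sum_a|b_{lia}|.$$

We have $|t_{li}|\le o_{li}$. Since the scores are affine, $t_{li}(x)$ differs from $u_{li}(x)-u_{li}(x_0)$ by a quantity that does not depend on $i$. Hence

$$\pi_{li}(x)=\frac{\pi_{li}(x_0)e^{t_{li}(x)}}{Z_l(x)},\qquad Z_l(x)=\sum_i\pi_{li}(x_0)e^{t_{li}(x)}.\tag{6}$$

Let $\zeta_{li}=\min(o_{li}/k,1)$ and $\lambda_l=(\sum_i\pi_{li}(x_0)\zeta_{li}^k)^{1/k}$. The inequality $\min(|s|,1)\le2|e^s-1|$ gives

$$v_{li}(x_0)\zeta_{li}\le2\sum_a|v_{li}(x_a)-v_{li}(x_0)|.$$

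Therefore $\sum_l\lambda_l\le2\sum_ad(x_a,x_0)\le0.04$. Since $e^{-o_{li}}\ge(1-\zeta_{li})^k$, Minkowski's inequality yields

$$Z_l(x)\ge(1-\lambda_l)^k\ge e^{-2k\lambda_l}.$$

Write $\bar\pi_{li}=\max_\Delta\pi_{li}$, and call the pair $(l,i)$ steep if $o_{li}\ge k$. By (6), the inequality $e^{2\zeta}\le1+7\zeta$ on $[0,1]$, and Minkowski's inequality,

$$\sum_{i:\,o_{li}<k}\bar\pi_{li}e^{o_{li}}\le e^{2k\lambda_l}\sum_i\pi_{li}(x_0)(1+7\zeta_{li})^k\le e^{9k\lambda_l}.\tag{7}$$

For steep pairs, $\zeta_{li}=1$. The second part of (5) therefore gives

$$\omega:=\sum_{(l,i)\text{ steep}}\bar\pi_{li}\le\Big(\sum_l\lambda_l+5\theta\Big)^k\le0.09^k.\tag{8}$$

Call $y$ bad if $\sum_lo_{ly_l}>2k$. For bad $y$, set $\tilde\pi_y=0$ and $\rho_y=\prod_l\bar\pi_{ly_l}$. By (7), the bad tuples without a steep pair contribute at most $e^{-2k}e^{0.36k}$ to $\sum_y\rho_y$. By (7) and (8), the tuples with a steep pair contribute at most $\omega e^{0.36k+\omega}$. Since $k\ge4$, the total is at most $e^{-k}$.

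For the remaining $y$, the function $t_y=\sum_lt_{ly_l}$ satisfies $|t_y|\le2k$. Let $Q$ be the Taylor polynomial of the exponential of degree $n=\lceil15k\rceil$. For $|t|\le2k$,

$$|e^t-Q(t)|\le e^t\,e^{2k}\Big(\frac{2ek}{n+1}\Big)^{n+1}\le e^{-k}e^t.$$

Set $\rho_y=0$ and $\tilde\pi_y=\pi_y(x_0)Q(t_y)/\prod_lZ_l$. The required error bound follows from (6). These functions share a denominator, and their numerators are polynomials of degree at most $n$ in $c_1,\dots,c_r$. They span a space of dimension at most $(n+1)^p\le(16k)^p$. □

We now match moments on all of the sets at once. Moment matching by Theorem 2 is a standard device for mixtures [6], and it is applied to bounded softmax models in [8].

**Theorem 8.** *Let $F$ be of form (2), and let $0<\epsilon<1$. There are weights $w_y\ge0$, at most $C_p(Lg\log g\,\log(2/\epsilon))^p$ of which are nonzero, such that*

$$\sup_{x\in\mathbb{R}^p}\left|F(x)-\frac{\sum_yw_y\gamma_ye^{u_y(x)}}{\sum_yw_ye^{u_y(x)}}\right|\le\epsilon.$$

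*Proof.* Take $k=\max\{2p+2,\log(20/\epsilon)\}$ and $\tau=e^{-k}$. Let $A$ be a finite set containing the origin, and apply Lemmas 6 and 7. Associate with each $y$ the list of triples $(\tilde\pi_y,\gamma_y\tilde\pi_y,\rho_y)$, one for each $\Delta$. These lists lie in a space of dimension at most $C_p(Lgk\log g)^p$. By Theorem 2, there are weights $w_y\ge0$, with at most that many nonzero, whose weighted sum of lists equals the unweighted sum.

Put $W=\sum_yw_y\pi_y$ and $U=\sum_yw_y\gamma_y\pi_y$. The terms $\tilde\pi_y$ cancel, so on each $\Delta$,

$$\max(|W-1|,|U-F|)\le\sum_y(w_y+1)(\tau\pi_y+\rho_y)\le\tau(W+3).$$

Since $\tau\le e^{-4}$, this gives $W\le2$, and then

$$|W-1|\le5\tau,\qquad|U-F|\le5\tau\qquad\text{on }A.\tag{9}$$

Let $A$ increase through finite sets with dense union. The weights stay bounded, since $w_y\le2/\pi_y(0)$, so a subsequence converges. The limit obeys the same bound on its support, and by continuity it satisfies (9) on $\mathbb{R}^p$. Finally, $|F|\le1$ and $W\ge1/2$ give $|U/W-F|\le20\tau\le\epsilon$. □

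The approximation retains the experts and slopes of the surviving components. Only their intercepts change, by $\log w_y$.

### 3.2 Lower bound

We first show that $\mathbb{P}(L,g)$ can follow every sign pattern on a large grid. We then show that the models (1) need a number of components proportional to the size of the grid to do the same.

**Lemma 9.** *Let $b,q\ge1$ be integers with $p(3b+q)\le L$. Put $\kappa=2^q$, $M=b(g-1)\kappa$, $h=e^{-11p\kappa}$, and $G=\{0,\dots,M-1\}^p$. For every $s\in\{-1,1\}^G$, there is an $F\in\mathbb{P}(L,g)$ with $|F(x)-hs_x|\le h/4$ on $G$.*

*Proof.* First let $p=1$. Rescale the grid to the points $a+r/\kappa$, where $0\le a<b(g-1)$ and $0\le r<\kappa$. We call the points with a given $a$ a block. All of our gates will have scores satisfying

$$u_{i+1}(x)-u_i(x)=\sigma(x-z_i),\tag{10}$$

for a slope $\sigma>0$ and breakpoints $z_1<\dots<z_{g-1}$.

Use $b$ selector gates, whose breakpoints together are $a-1/(2\kappa)$ for $1\le a\le b(g-1)$. For now, give them infinite slope. Then the indicator of each block is a product of their components.

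For each $j\in[q]$, use $\lceil b/j^2\rceil$ further gates of slope $\sigma_j=\kappa2^{-j}$. Their breakpoints are $0,j^2,2j^2,\dots$, with $g-1$ consecutive breakpoints given to each gate. There are at most $3b+q$ gates in total.

Fix a block $a$. For each $j$, it lies in $[z_i,z_i+j^2)$ for one breakpoint $z_i$ of one gate of slope $\sigma_j$. On this interval, $u_{i+1}$ is the largest score of that gate. Beyond its two neighbors, the scores fall by at least $\sigma_jj^2\ge1$ per step. Thus $\sum_{i'}e^{u_{i'}-u_{i+1}}\le5$, and

$$\pi_i(x)\ge\tfrac15e^{-\sigma_jj^2},\qquad\pi_{i+1}(x)=\pi_i(x)e^{\sigma_j(x-z_i)}.$$

Choose one of these two components for each $j$, and multiply. The subset sums of the $\sigma_j$ are $0,\dots,\kappa-1$. We therefore obtain the functions

$$\phi(x)\,B_n\,e^{n(x-a)},\qquad0\le n<\kappa,\tag{11}$$

where the $B_n\ge1$ are constants. Here $\phi$ is the product of the components $\pi_i$. Since $\sum_{j\ge1}j^22^{-j}=6$, we have $\phi\ge5^{-q}e^{-6\kappa}\ge e^{-7\kappa}$ on the block.

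The nodes $e^{r/\kappa}$ lie in $[1,e]$, and consecutive nodes differ by at least $1/\kappa$. By Lagrange's formula, data bounded by one at these nodes are interpolated by a polynomial of degree less than $\kappa$ whose coefficients are bounded by

$$\sum_{r=0}^{\kappa-1}\frac{((1+e)\kappa)^{\kappa-1}}{r!\,(\kappa-1-r)!}\le e^{4\kappa}.$$

Hence the functions (11) interpolate such data on the block, with coefficients bounded by $e^{11\kappa}$.

Define $\gamma_y$ to be the corresponding coefficient when the selector entries of $y$ specify a block and the entries for that block's $q$ gates specify one of the products (11). Otherwise, put $\gamma_y=0$. On each block, the unused gates sum to one. We have constructed a right inverse, of $\ell_\infty$ operator norm at most $e^{11\kappa}$, for the map from $\gamma$ to the values of (2) on the grid.

For general $p$, use a separate collection of gates for each coordinate. The tensor product of the right inverses has norm at most $1/h$, so $hs$ is interpolated with $|\gamma_y|\le1$. Replacing the infinite slopes by sufficiently large finite ones changes the values on the grid by at most $h/4$. Any surplus gates may be ignored by $\gamma$. □

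The next proof adapts the linear algebra method of [15]. It uses the invariance of (1) under relabeling of components, which saves a logarithmic factor.

**Lemma 10.** *Let $G=\{0,\dots,M-1\}^p$ and $m=M^p$. Suppose that for every $s\in\{-1,1\}^G$, some $\mu_s\in\mathbb{M}_K$ satisfies $|\mu_s(x)-s_x|\le1/2$ on $G$. Then $K\ge c_pm$.*

*Proof.* We may assume that $K\le m$. On $G$, write (1) as $A/D$, where

$$A(x)=\sum_{i=1}^K(a_i+x^Tb_i)z_i^x,\qquad D(x)=\sum_{i=1}^Kw_iz_i^x.$$

Here $z_i=(e^{\beta_{i1}},\dots,e^{\beta_{ip}})$, and $z_i^x$ is in multi-index notation. For each sign pattern $s$, consider the polynomial

$$Q_s=\prod_{x\in G}\big(D(x)+s_xA(x)\big)$$

in the $K$ groups of variables $(w_i,a_i,b_i,z_i)$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all patterns. We can thus greedily choose a set $\mathcal S$ of $\lceil e^{m/8}\rceil$ patterns at pairwise distance greater than $m/4$. For distinct $s,s'\in\mathcal S$, at the parameters of $\mu_s$ we have $Q_s\ne0$ and

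$$\Big|\frac{Q_{s'}}{Q_s}\Big|=\prod_{x:\,s_x\ne s'_x}\Big|\frac{1-s_x\mu_s(x)}{1+s_x\mu_s(x)}\Big|\le3^{-m/4}.$$

Since $(|\mathcal S|-1)3^{-m/4}<1$, the matrix of evaluations is strictly diagonally dominant. The polynomials $Q_s$, $s\in\mathcal S$, are therefore linearly independent.

We now bound the dimension of their span. Each $Q_s$ is homogeneous of degree $m$ in the variables $(w,a,b)$. Each of its monomials is a product of one monomial from each group. If the factor from group $i$ has degree $r$ in $(w_i,a_i,b_i)$, then its exponent of $z_i$ lies in $\{0,\dots,r(M-1)\}^p$. For $r=0$, the factor is $1$. For $r\ge1$, there are at most $n_r=(r+1)^{p+1}r^pm$ possible factors.

The $Q_s$ are invariant under permutations of the groups. The dimension is therefore at most the number of multisets of at most $K$ nonconstant factors with total degree $m$. Put $\nu=K/m$ and $t=e^{-1/16}$, and give weight $\nu t^r$ to a factor of degree $r$. The product of the weights in each such multiset is at least $\nu^Kt^m$. Consequently,

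$$e^{m/8}\le\nu^{-K}t^{-m}\prod_{r\ge1}(1-\nu t^r)^{-n_r}\le\nu^{-K}e^{m/16}e^{C_pK},$$

where the last step uses $-\log(1-\nu t^r)\le\nu t^r/(1-t)$. Thus $1/16\le\nu(C_p+\log(1/\nu))$, which bounds $\nu$ away from zero. □

A simpler construction covers moderate accuracies, and it applies to plain sums and products. As in [17], we examine the sets on which one score is largest. Theorem 3 allows us to do so on a bounded domain with unrestricted experts.

**Lemma 11.** *Let $0<\epsilon<1$. There are $\eta_1,\dots,\eta_L\in\mathbb{H}_g$, with experts in $\{-1,1\}$, such that both $N(\sum_l\eta_l,\epsilon)$ and $N(\prod_l\eta_l,\epsilon)$ are at least $R(L,g)$.*

*Proof.* Take $L$ families of $g-1$ parallel hyperplanes, with generic directions and offsets. They divide $\mathbb{R}^p$ into $R(L,g)$ open regions [13, 18]. After scaling and translating, every region meets the interior of a closed ball $B\subset\mathbb{X}$.

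Let $\eta_l$ have a gate of form (10) along the $l$th normal, with the $l$th family as breakpoints and with experts $(-1)^i$. Let $F_\sigma$ be either the sum or the product. As $\sigma\to\infty$, it converges on each region to a constant, and the constants on adjacent regions differ by $2$.

Suppose that $K<R(L,g)$, and that $\mu_\sigma\in\mathbb{M}_K$ is within $\epsilon$ of $F_\sigma$ on $B$ along a sequence $\sigma\to\infty$. Consider the $K$ convex subsets of $B$ on which the respective scores of $\mu_\sigma$ are largest. Along a subsequence, each is always empty or converges in the Hausdorff metric. The limits are convex and cover $B$, so the interior of one of them, say the $i$th, meets two regions.

This interior contains a closed ball $B'$ whose center lies on exactly one hyperplane. For large $\sigma$, the $i$th score is largest throughout $B'$. Divide the numerator and denominator of $\mu_\sigma$ by the exponential of that score. On $B'$, the denominator then lies in $[1,K]$, and the numerator is bounded by $K(L+1)$.

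Applying Theorem 3 along lines shows that $\mu_\sigma$ is Lipschitz on the concentric ball of half the radius, uniformly in $\sigma$. Two sufficiently close points on opposite sides of the hyperplane now give a contradiction, since $2-2\epsilon>0$. Hence the claim holds for all large $\sigma$. □

Together with Theorem 8, these three lemmas give the main result.

**Theorem 12.** *The bounds (4) hold whenever $0<\epsilon<1$ and $L\ge6p\log\log(16/\epsilon)$.*

*Proof.* Theorem 8 gives the upper bound. Note that $L\ge6p$. If $\epsilon>e^{-22p}/4$, the lower bound follows from the product in Lemma 11, since $R(L,g)\ge(Lg/(2p))^p$.

Otherwise, let $q\ge1$ be the largest integer with $4\epsilon\le\exp(-11p2^q)$, and let $b=\lfloor L/(6p)\rfloor$. Then $2^q\ge c_p\log(2/\epsilon)$ and $q\le2\log\log(16/\epsilon)\le L/(3p)$. Thus Lemma 9 applies, with $\epsilon\le h/4$.

All of our classes are invariant under invertible affine changes of $x$, so we may assume that $G\subset\mathbb{X}$. If $\mu$ is within $\epsilon$ of the function given by Lemma 9, then $\mu/h$ is within $1/2$ of $s$ on $G$. Lemma 10 gives $K\ge c_p(b(g-1)2^q)^p$, as required. □

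For comparison, we record that exact representation is exponentially costly even when $p=1$. This is a one-dimensional counterpart of the example in [17].

**Proposition 13.** *There are $\eta_1,\dots,\eta_L\in\mathbb{H}_g$, with experts in $\{0,1\}$, such that $N(\sum_l\eta_l,0)=N(\prod_l\eta_l,0)=g^L$.*

*Proof.* By restricting to a line, it suffices to take $p=1$. Choose $Lg$ numbers $\beta_{li}$ that are linearly independent over $\mathbb{Q}$. Put $D_l=\sum_ie^{\beta_{li}x}$ and $\eta_l=e^{\beta_{l1}x}/D_l$. Write the sum or the product as $A/D$, with $D=\prod_lD_l$.

Suppose that $A/D=(A_0+xA_1)/E$ on an interval, where $A_0$, $A_1$, and $E$ are exponential sums and $E$ has at most $K$ terms. Linear independence of the functions $e^{\lambda x}$ and $xe^{\lambda x}$ gives $AE=DA_0$. The exponents generate a free abelian group of finite rank. We can therefore read this identity in a Laurent polynomial ring, which has unique factorization.

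Newton polytopes add under multiplication. Those of the $D_l$ are simplices in independent subspaces, so the $D_l$ are pairwise coprime. For the product, $A$ is a unit. For the sum, $A$ is congruent modulo $D_l$ to a unit times $\prod_{j\ne l}D_j$. In both cases $A$ and $D$ are coprime, so $D$ divides $E$.

The Newton polytope of $D$ has $g^L$ vertices, and a Minkowski sum has at least as many vertices as each summand. Hence $K\ge g^L$. The gate $(\pi_y)$ attains this number. □

**Corollary 14.** *Fix $p$, $g$, and $0<\epsilon<1$, and consider $L$ members of $\mathbb{H}_g$ with experts in $[-1,1]$, as $L\to\infty$. In the worst case, their sum and their product each need $g^L$ components for exact representation. For accuracy $\epsilon$, the worst-case number is of order $L^p$ for the product, and lies between the orders $L^p$ and $(L\log L)^p$ for the sum.*

*Proof.* Use Proposition 13 and Lemma 11. For the upper bounds, apply Theorem 8 to the product with accuracy $\epsilon$, and to the average with accuracy $\epsilon/L$. □

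## 4 Conclusions

The multiplication of component counts in [14] cannot be avoided in exact identities, but in a fixed dimension almost all of the resulting components can be discarded. For fixed $p$ and $g$, and $L\ge6p\log\log(16/\epsilon)$, the worst-case cost over $\mathbb{P}(L,g)$ is of order $(L\log(1/\epsilon))^p$. Pruning attains this order, so fitting new slopes and affine experts gains at most a constant factor in the worst case. Compared with the region count (3) for hard gates, soft gates cost an additional factor of order $\log^p(1/\epsilon)$.

The proof of Theorem 8 can match $r$ coefficient arrays at once, at the cost of a factor $r+1$ in the number of components. It therefore also covers vector-valued experts, and affine experts with bounded coefficients on bounded domains.

Some questions remain open. When $g$ grows, the two sides of (4) differ by a factor of order $\log^pg$, which enters only through Lemma 5. The necessity of $\log^p(1/\epsilon)$ is proved for the class $\mathbb{P}(L,g)$, and we do not know whether a single sum or product requires it. Finally, the constants grow rapidly with $p$, and our construction handles all $g^L$ components, so we make no claim that the pruning can be computed efficiently.

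## References

[1] P. Borwein and T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.* 476, 1996.

[2] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[3] O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327.

[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[5] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.

[6] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 2001.

[7] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

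[8] J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381.

[9] R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton. Adaptive mixtures of local experts. *Neural Comput.* 3, 1991.

[10] M. I. Jordan and R. A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Comput.* 6, 1994.

[11] E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

[12] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[13] G. Montúfar, Y. Ren, and L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. arXiv:2104.08135.

[14] H. D. Nguyen, L. R. Lloyd-Jones, and G. J. McLachlan. A universal approximation theorem for mixture of experts models. arXiv:1602.03683.

[15] L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14, 2001.

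[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press, 2014. (For the facts on Hausdorff limits and Minkowski sums used in Section 3.2.)

[17] H. Usami, K. Hara, A. Tsuboi, and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943.

[18] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* 154, 1975.

[19] A. J. Zeevi, R. Meir, and V. Maiorov. Error bounds for functional approximation and estimation using mixtures of experts. *IEEE Trans. Inform. Theory* 44, 1998.
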